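# Characterising the one-sided Lévy distribution by quantile conditional variances: a threshold for two window widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scale-ratio tests for the one-sided Lévy distribution compare scale estimators computed on two quantile windows. In this paper we ask what is being tested when the windows keep their widths $0<h_1<h_2<1$ and are allowed to slide. We show that if $h_1+h_2<1$, then the scale obtained from the quantile conditional variance is a positive constant only for shifted and rescaled Lévy distributions. No regularity of the unknown distribution is assumed and, in contrast to conditional means, no ratio $h_1/h_2$ is exceptional. If $h_1+h_2>1$, the characterisation fails, even among smooth densities. The critical case $h_1+h_2=1$ is settled only for $h_2=2h_1$. For $h_1+h_2<1$ we obtain a location and scale invariant test that is consistent against every alternative.

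## 1. Introduction

The one-sided Lévy distribution is the law of the time at which a Brownian motion first reaches a given level. Its mean is infinite, so goodness-of-fit procedures cannot be built on ordinary moments. Tests based on characterisations of this distribution can be found in [2] and [9].

Pączek, Jelito, Pitera and Wyłomańska [11] took a different route, following earlier work on normal and stable laws [8, 12]. They estimate the scale from the mean or the variance of the observations lying between two sample quantiles, and compare the estimates obtained from two such windows. Their mean-based statistic $O_n$ uses windows of widths $0.3$ and $0.15$. Their variance-based statistic $C_n$, which is also location invariant, uses widths $0.4$ and $0.15$.

The theoretical support for this approach is a theorem of Jaworski and Pitera [7]: the conditional variances over all quantile windows determine a distribution up to a shift. Related inversion formulas for windows with a common endpoint are known in reliability theory, see [10]. These results use a continuum of widths, including arbitrarily narrow windows, which contain very few observations. The statistic $C_n$, on the other hand, checks a single equation. This suggests an intermediate question. *If the two windows keep their widths and slide over the quantile range, does the agreement of the two scales characterise the Lévy distribution?*

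For conditional means the problem is linear, and it belongs to a classical group of results. These include the periodicity theorem of Fine and Wilf [4], the two-radius theorem of Zalcman [14], and its local version by Berenstein and Gay [1]. In each of them a countable dense set of ratios has to be excluded. For conditional variances the problem is nonlinear, and we are not aware of an earlier characterisation that uses finitely many widths.

We show that two distinct widths suffice if their sum is less than one, and do not suffice if it is greater than one. There are no exceptional ratios, and the result localises to any interval of quantile levels. In particular, the widths of $C_n$ characterise the Lévy distribution, while the conditional means over the widths of $O_n$ do not. The absence of exceptional ratios is not a general property of conditional variances, as an example will show. The proof uses two features of the Lévy quantile function. It cannot be produced by solving a chain of first-order algebraic differential equations, and the graph of its primitive has strictly monotone affine curvature.

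Section 2 fixes the notation. Section 3 states the main result and compares it with what holds for other distributions and for conditional means. Section 4 constructs the test, and Section 5 contains concluding remarks. The longer proofs are collected in the Appendix.

## 2. Preliminaries

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The standard one-sided Lévy distribution has the quantile function
$$Q(p):=z(p)^{-2},\qquad z(p):=\Phi^{-1}(1-p/2),\qquad p\in(0,1).$$
For $\theta\in\mathbb R$ and $c>0$, we write $Lv(\theta,c)$ for the distribution with quantile function $\theta+cQ$.

Let $X$ be an arbitrary real random variable with quantile function $R$. For a quantile split $0<a<b<1$, its quantile conditional mean (QCM) and quantile conditional variance (QCV) are
$$\mu_X(a,b):=\frac1{b-a}\int_a^bR(p)\,dp,\qquad \sigma_X^2(a,b):=\frac1{b-a}\int_a^bR(p)^2\,dp-\mu_X(a,b)^2. \tag{1}$$
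For continuous distributions these are the moments of $X$ given $R(a)\le X\le R(b)$. We extend both functions symmetrically to $a>b$, and we drop the subscript when $X\sim Lv(0,1)$. The *QCV scale* of $X$ is
$$c_X(a,b):=\sigma_X(a,b)/\sigma(a,b).$$

Given an i.i.d. sample of size $n$ from $X$, let $\hat\sigma_X^2(a,b)$ be the empirical variance of the order statistics $X_{([na]+1)},\dots,X_{([nb])}$. Put $\hat c(a,b):=\hat\sigma_X(a,b)/\sigma(a,b)$. The location invariant statistic of [11] is
$$C_n:=\sqrt n\left(\frac{\hat c(a_1,b_1)}{\hat c(a_2,b_2)}-1\right).$$
With probability one, the empirical quantile function converges to $R$ almost everywhere and locally boundedly. Hence, with probability one,
$$\hat c(a,b)\to c_X(a,b)\quad\text{for all }0<a<b<1. \tag{2}$$

Finally, let $L$ and $K$ be the primitives of $Q$ and $Q^2$ that vanish at zero, and let $M(p):=L(p)+p$. From $z'=-1/(2\phi(z))$ we get
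$$z''=z(z')^2,\qquad M=\frac{2\phi(z)}{z}=-\frac1{zz'},\qquad Q'=\frac{2Q^2}{M},\qquad K=\frac{QM-L}{3}. \tag{3}$$
Up to scaling, the first identity is the well-known differential equation of the inverse error function, see e.g. [3].

## 3. Characterisation by two sliding windows

Let $I\subseteq(0,1)$ be an open interval of length $\ell$, and let $0<h_1<h_2<\ell$. We consider the family of splits
$$\mathcal W:=\{(a,b):\ a,b\in I,\ b-a\in\{h_1,h_2\}\}.$$
The population version of the ratio in $C_n$ equals one at all positions of the two windows exactly when $c_X$ is a positive constant on $\mathcal W$.

**Theorem 1.**

1. *Let $h_1+h_2<\ell$, let $c>0$, and let $X$ be any random variable. Then $c_X\equiv c$ on $\mathcal W$ if and only if $R=\theta+cQ$ on $I$ for some $\theta\in\mathbb R$. For $I=(0,1)$ this means that $X\sim Lv(\theta,c)$.*
2. *Let $h_1+h_2>\ell$. Then there is a random variable $X$ with a smooth density such that $c_X\equiv1$ on $\mathcal W$, but $R$ is not of the form $\theta+cQ$ on $I$. One can take $R=Q$ outside a compact subset of $I$.*

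The proof is given in the Appendix. The second part also shows that a single width never suffices, since one can always add a second width close to $\ell$.

The threshold has a simple explanation. Join two levels by an edge when they form a split in $\mathcal W$. If $h_1+h_2>\ell$, this graph has components that are finite paths, and $Q$ can be deformed along them. If $h_1+h_2<\ell$, it contains the four-cycles with vertices $a$, $a+h_1$, $a+h_2$, $a+h_1+h_2$. On such a cycle the unknown function is governed by a first-order algebraic differential equation. We show that this is compatible with the remaining edges only for shifts of $Q$.

### 3.1. Other reference distributions

For widths in the ratio $1:2$, nothing specific to the Lévy distribution is needed and the critical case is included.

**Proposition 2.** *Let $h_2=2h_1$ and $h_1+h_2\le\ell$. Let $Y$ have a continuous, strictly increasing quantile function. If $\sigma_X^2=\sigma_Y^2$ on $\mathcal W$, then the quantile functions of $X$ and $Y$ differ by a constant on $I$.*

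The proof is in Appendix A.1. This statement does not extend to all ratios, however small the widths are.

**Proposition 3.** *Let $h_1/h_2=\xi_1/\xi_2$, where $\xi_1,\xi_2$ are positive roots of $\tan\xi=\xi$. Then there are two analytic, strictly increasing quantile functions that have the same QCVs on $\mathcal W$ and do not differ by a constant on $I$.*

*Proof.* Put $\kappa:=2\xi_1/h_1$ and $R_\pm(p):=p\pm\varepsilon\sin(\kappa p)$, where $0<\varepsilon<1/\kappa$. On the window with centre $p_0$ and width $h_i$, the two variances differ by
$$\frac{4\varepsilon}{h_i}\cos(\kappa p_0)\int_{-h_i/2}^{h_i/2}u\sin(\kappa u)\,du=\frac{8\varepsilon\cos(\kappa p_0)}{h_i\kappa^2}(\sin\xi_i-\xi_i\cos\xi_i)=0.\qquad\square$$

These ratios are dense in $(0,1)$, so Theorem 1 does depend on the reference distribution. Most of its proof also applies to the normal distribution, for which a QCV test was introduced in [8].

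**Proposition 4.** *Replace $Q$ by $\Phi^{-1}$ in Theorem 1 and in the definition of $c_X$. Then part 2 remains true. Part 1 remains true whenever $h_1/h_2$ is not a ratio of two odd integers.*

The proof is in Appendix A.7.

### 3.2. Comparison with conditional means

Suppose that $h_1$ and $h_2$ are integer multiples of some $g>0$. The Lévy density is bounded, so $Q'$ is bounded away from zero. For small $\varepsilon>0$, the function $Q(p)+\varepsilon\sin(2\pi p/g)$ is therefore the quantile function of a positive random variable which is not Lévy. It has the same QCMs as $Q$ on all windows of widths $h_1$ and $h_2$. Thus sliding the windows of $O_n$ does not give a characterisation, and the same is true for any commensurable widths.

## 4. A consistent location invariant goodness-of-fit test

Let $I=(0,1)$. For $n>1/h_1$ we set
$$W_n:=\int_0^{1-h_1}\!\!\int_0^{1-h_2}\frac{|\hat c(a,a+h_1)-\hat c(a',a'+h_2)|}{\hat c(a,a+h_1)+\hat c(a',a'+h_2)}\,da'\,da,$$
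with the convention $0/0:=1$. The integrand is a bounded function of the ratio appearing in $C_n$. The statistic is location and scale invariant, so it has the same distribution under every $Lv(\theta,c)$. For $\gamma\in(0,1)$, let $w_{n,\gamma}$ be the $(1-\gamma)$-quantile of this distribution.

**Proposition 5.** *Let $0<h_1<h_2$ and $h_1+h_2<1$. The test that rejects when $W_n>w_{n,\gamma}$ has level at most $\gamma$. Its power tends to one under every distribution outside the family $\{Lv(\theta,c):\theta\in\mathbb R,\ c>0\}$.*

*Proof.* The level follows from invariance. Under the null hypothesis, (2) and dominated convergence give $W_n\to0$ almost surely, so $w_{n,\gamma}\to0$. It remains to show that $\liminf W_n>0$ almost surely under an alternative.

If $X$ is degenerate, the integrand equals one. Otherwise $c_X(a_0,a_0+h_1)=c>0$ for some $a_0$. Suppose that $c_X(a,a+h_1)=c_X(a',a'+h_2)$ for all $a,a'$. Then $c_X\equiv c$ on $\mathcal W$, and $X$ is Lévy by Theorem 1. Under an alternative the two continuous functions therefore differ on a non-empty open set of pairs $(a,a')$. The claim follows from (2) and Fatou's lemma. $\square$

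## 5. Conclusions

Conditional variances over two sliding windows of distinct widths identify the one-sided Lévy distribution when the total width is below one, and fail to do so when it is above one. In particular, the widths $0.15$ and $0.4$ used in [11] already lead to a test that is consistent against all alternatives.

We have not decided the critical case $h_1+h_2=\ell$ for $h_2\ne2h_1$, nor the ratios excluded in Proposition 4. We have also not studied the finite-sample power of $W_n$.

## Appendix

For $x,y\in I$ we write $x\sim y$, and call $x$ and $y$ *neighbours*, if $|x-y|\in\{h_1,h_2\}$. The "if" statement in part 1 of Theorem 1 is clear, and for the converse we may rescale so that $c=1$. In Sections A.1, A.3 and A.5 we therefore assume that
$$\sigma_X^2=\sigma^2\ \text{ on }\mathcal W .$$
We assume $h_1+h_2\le\ell$ in A.1, and $h_1+h_2<\ell$ in A.3 and A.5. We write $m:=\mu_X$, and we let $\tilde L$ and $\tilde K$ be primitives of $R$ and $R^2$. "Analytic" means real analytic.

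### A.1. Basic identities and the proof of Proposition 2

In this subsection we use only that $Q$ is continuous and strictly increasing. For any three distinct levels $x,y,y'$, definition (1) gives the variance decomposition
$$(y'-y)\sigma_X^2(y,y')=(x-y)\sigma_X^2(x,y)+(y'-x)\sigma_X^2(x,y')+\frac{(x-y)(y'-x)}{y'-y}\big(m(x,y')-m(x,y)\big)^2. \tag{4}$$

**Lemma 6.** *The function $R$ is continuous on $I$. For $x\sim y$ the following hold.*

*(a) The number $R(y)-m(x,y)$ is non-zero and has the sign of $y-x$.*

*(b) If also $x\sim y'$ and $y<y'$, then $m(x,y)<m(x,y')$.*

*(c) With $m=m(x,y)$ and $\mu=\mu(x,y)$,*
$$(R(y)-m)^2-(R(x)-m)^2=(Q(y)-\mu)^2-(Q(x)-\mu)^2=:D(x,y). \tag{5}$$

*Proof.* Let $(x,y)\in\mathcal W$. Since $\sigma_X^2(x,y)>0$, we have
$$R(x-)\le R(x+)<m<R(y-)\le R(y+).$$
The one-sided derivatives of $t\mapsto(y-x)\sigma_X^2(x+t,y+t)$ at zero are $(R(y\pm)-m)^2-(R(x\pm)-m)^2$. Both equal $D(x,y)$. Their difference is
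$$\big[(R(y+)-m)^2-(R(y-)-m)^2\big]+\big[(R(x-)-m)^2-(R(x+)-m)^2\big].$$
Both brackets are non-negative, so both vanish, and $R$ is continuous at $x$ and $y$. Every point of $I$ has a neighbour, because $2h_1<\ell$. This proves continuity, (a) and (c).

The numbers in (b) are chord slopes of the convex function $\tilde L$. They can be equal only if $\tilde L$ is affine on an interval containing $x,y,y'$, which contradicts $\sigma_X^2(x,y)>0$. $\square$

Statements (a) and (b) hold for $Q$ and $\mu$ as well. By continuity of $R$,
$$\frac{d}{dt}m(x+t,y+t)=\frac{R(y+t)-R(x+t)}{y-x}. \tag{6}$$
Put $\delta:=R-Q$ and $e:=m-\mu$. Factorising differences of squares in (5), we get for $x\sim y$
$$\delta(y)-e(x,y)=\rho(x,y)\big(\delta(x)-e(x,y)\big),\qquad \rho(x,y):=\frac{R(x)-m+Q(x)-\mu}{R(y)-m+Q(y)-\mu}<0. \tag{7}$$

*Proof of Proposition 2.* Here $Q$ stands for the quantile function of $Y$. Let $x_i=a+ih_1\in I$ for $i=0,1,2$. These points are pairwise neighbours. By (4) and Lemma 6(b),
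$$m(x_1,x_2)-m(x_0,x_1)=\mu(x_1,x_2)-\mu(x_0,x_1).$$
Hence $e$ takes a common value $e(a)$ on all three pairs. By (7), any two of the three numbers $\delta(x_i)-e(a)$ are negative multiples of each other, so all three vanish. Then (6) gives $e'(a)=0$. As $a$ varies, the points $x_i$ cover all of $I$ except at most two points, because $3h_1\le\ell$. Thus $\delta$ is constant on $I$. $\square$

### A.2. Algebraic independence of translates

Let $\mathcal M$ be the field of germs of real meromorphic functions of $t$ at $t=0$. A *differential field* will mean a subfield of $\mathcal M$ that contains $\mathbb R(t)$ and is closed under $d/dt$. For a function $f$ analytic at $x$, let $f_x$ be the germ of $t\mapsto f(x+t)$. For a finite set $S\subset(0,1)$, put
$$\mathcal E_S:=\mathbb R\big(t,\,Q_y,\,L_y:\ y\in S\big).$$
By (3), this is a differential field, and it contains $K_y$ for $y\in S$.

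We call $\mathcal F$ a *tower* over $\mathcal F_0$ if there is a chain of differential fields $\mathcal F_0\subset\dots\subset\mathcal F_r=\mathcal F$ in which each extension has transcendence degree at most one. Towers will be built using the following observation, which follows by differentiating minimal polynomials.

> $(\ast)$ Let $\mathcal F$ be a differential field and let $\xi\in\mathcal M$. If $\mathcal G\subset\mathcal M$ is an algebraic extension of $\mathcal F(\xi)$ containing $\xi'$, then $\mathcal G$ is a differential field, and hence a tower over $\mathcal F$.

Towers go back to Nishioka. Step 1 below is a strong minimality statement, proved by the divisibility method of Poizat and Kolchin, and Step 3 is its standard consequence. We refer to Sections 3 and 4 of [5] for these ideas.

**Lemma 7.** *Let $S\subset(0,1)$ be finite and let $x\in(0,1)\setminus S$. Then $Q_x$ and $L_x$ are algebraically independent over every tower over $\mathcal E_S$.*

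*Proof. Step 1. Over a differential field $\mathcal F$, the pair $(Q_x,L_x)$ has transcendence degree $0$ or $2$.*

By (3), we may consider the pair $(z_x,z_x')$ instead. Suppose that its transcendence degree is one. The ideal of polynomials in $\mathcal F[Z,V]$ vanishing at $(z_x,z_x')$ is then generated by an irreducible polynomial $P=\sum_{k=0}^nP_k(Z)V^k$ with $P_n\ne0$. We have $n\ge1$, since otherwise $z_x$, and hence $z_x'$, would be algebraic over $\mathcal F$. We have $P_0\ne0$, since $z_x'\ne0$.

Let $P^\partial$ be obtained by differentiating the coefficients of $P$. Differentiating $P(z_x,z_x')=0$ and using (3), we get
$$P^\partial+V\,\partial_ZP+ZV^2\,\partial_VP=\big(\Lambda_0(Z)+\Lambda_1(Z)V\big)P$$
for some $\Lambda_0,\Lambda_1\in\mathcal F[Z]$. The terms free of $V$ give $P_0^\partial=\Lambda_0P_0$, so $\Lambda_0\in\mathcal F$. With $P_{n+1}:=0$, the remaining terms give
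$$P_{k+1}^\partial+\partial_ZP_k+kZP_k=\Lambda_0P_{k+1}+\Lambda_1P_k,\qquad 0\le k\le n.$$

For $k=n$ we see that $P_n$ divides $\partial_ZP_n$. So we may take $P_n=1$, and then $\Lambda_1=nZ$. For $k=n-1$ we get $\partial_ZP_{n-1}-ZP_{n-1}=\Lambda_0$, and comparing degrees gives $P_{n-1}=0$. Whenever $P_{k+1}=0$ and $k<n$, we get $\partial_ZP_k=(n-k)ZP_k$, so $P_k=0$. Thus $P_0=0$, a contradiction.

*Step 2. The claim holds over $\mathcal E_S$.*

First let $x$ be smaller than all points of $S$. Suppose that $\sum_ja_jQ_x^j=0$, where the $a_j$ are polynomials in the generators of $\mathcal E_S$ and are not all zero as germs. Each $a_j$ extends analytically to a neighbourhood of $[-x,0]$, and the relation extends to $(-x,0]$. After dividing by a power of $p=x+t$, we may assume that not all $a_j(-x)$ vanish. Then
$$\sum_ja_j(-x)Q(p)^j=O(p),\qquad p\downarrow0.$$
This is impossible, since $Q(p)\sim1/(2\log(1/p))$. By Step 1, the germs $Q_x$ and $L_x$ are independent over $\mathcal E_S$.

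Adding points in decreasing order, we find that $\mathcal E_S$ has transcendence degree $2|S|$ over $\mathbb R(t)$ for every finite $S$. This gives the claim for every $x\notin S$.

*Step 3.* One step of a tower lowers the transcendence degree of $(Q_x,L_x)$ by at most one. By Step 1, it therefore remains equal to two. $\square$

### A.3. Four-cycles and local uniqueness

A *quadrangle* is a set of four points of $I$ of the form
$$x_1=a,\qquad x_2=a+h_1,\qquad x_3=a+h_2,\qquad x_4=a+h_1+h_2 .$$
Its edges are $12$, $24$, $13$ and $34$. We write $r_i:=R(x_i)$, $m_{ij}:=m(x_i,x_j)$ and $D_{ij}:=D(x_i,x_j)$, and regard these as functions of $a$. Let $\pi=\pi(a)$ be the vector consisting of the four $D_{ij}$ and the differences of the four $m_{ij}$.

We first derive a polynomial equation for $w:=r_1-m_{12}$. Add the equations (5) for the edges $12$ and $24$, and subtract those for $13$ and $34$. The squares $r_i^2$ cancel, and we get
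$$(m_{12}-m_{13})r_1+(m_{24}-m_{12})r_2+(m_{13}-m_{34})r_3+(m_{34}-m_{24})r_4=\tfrac12(D_{12}+D_{24}-D_{13}-D_{34}).$$
The four coefficients sum to zero, and none of them vanishes, by Lemma 6(b). Thus, with $s_2:=r_2-m_{12}$ and $s_3:=r_3-m_{13}$,
$$s_2^2=w^2+D_{12},\qquad s_3^2=(w+m_{12}-m_{13})^2+D_{13},\qquad r_4-m_{24}=\beta_0+\beta_1w+\beta_2s_2+\beta_3s_3. \tag{8}$$
Each $\beta_i$ is a polynomial in $\pi$ divided by $m_{34}-m_{24}$, and $\beta_2\beta_3\ne0$. Equation (5) for the edge $24$ now reads
$$E(w,s_2,s_3):=(\beta_0+\beta_1w+\beta_2s_2+\beta_3s_3)^2-(s_2+m_{12}-m_{24})^2-D_{24}=0 .$$
The product of the four expressions $E(w,\pm s_2,\pm s_3)$ is even in $s_2$ and in $s_3$. By (8), it is a polynomial $P(w;\pi)$ in $w$, and
$$P(w(a);\pi(a))=0. \tag{9}$$

*This polynomial is non-zero whenever $D_{12}D_{13}\ne0$.* To see this, fix $\pi$ and treat $w$ as an indeterminate. The two quadratics in (8) are monic, square-free and distinct. So neither of them, nor their product, is a square in $\mathbb R(w)$. Their square roots $s_2,s_3$ therefore generate a field with basis $1,s_2,s_3,s_2s_3$ over $\mathbb R(w)$. In each of the four factors the coefficient of $s_2s_3$ is $\pm2\beta_2\beta_3\ne0$, so the product is non-zero.

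Moreover, $D_{12}D_{13}$ has only isolated zeros. Indeed, it is analytic in $a$, and
$$D(x,y)=(Q(y)-Q(x))\big(Q(x)+Q(y)-2\mu(x,y)\big)$$
defines a non-zero polynomial in the germs $Q_x,L_x,Q_y,L_y$, which are independent by Lemma 7.

**Lemma 8.** *The function $R$ is analytic at the points of some quadrangle. If $R$ is analytic at $x$ and $x\sim y$, then $R$ is analytic at $y$.*

*Proof.* We begin with the second claim. By Lemma 6,
$$R(y+t)=m+\operatorname{sgn}(y-x)\sqrt{(R(x+t)-m)^2+D},$$
where $m$ and $D$ are evaluated at $(x+t,y+t)$ and the radicand is positive. Thus (6) is an analytic differential equation for $m$. Hence $m$, and with it $R(y+t)$, is analytic at $t=0$.

For the first claim, take an open interval of values of $a$ on which $D_{12}D_{13}\ne0$. Let $a_0$ be a point of it at which the multiplicity of the root $w(a)$ in (9) is smallest, say equal to $k$. Then $\partial_w^{k-1}P(w(a);\pi(a))=0$ on the whole interval, while $\partial_w^kP\ne0$ at $a_0$. By the implicit function theorem and continuity, near $a_0$ the value $w(a)$ is an analytic function of $\pi(a)$.

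Since $s_2,s_3>0$, formulas (8) express all $r_i$ as analytic functions of $a$ and the four $m_{ij}$. So (6) is an analytic system of differential equations for the $m_{ij}$. Hence the $m_{ij}$, and with them the $r_i$, are analytic at $a_0$. $\square$

From now on, in algebraic statements, all quantities attached to levels are understood as germs under a common shift by $t$.

**Lemma 9.** *Let $S\subset I$ be a finite set at whose points $R$ is analytic. Suppose that each point of $S$ is joined, by a path in $S$, to a quadrangle contained in $S$. Then some tower over $\mathcal E_S$ contains all $R_y$, $y\in S$.*

*Proof.* Let $\mathcal F$ be a tower over $\mathcal E_S$ and consider a quadrangle in $S$. Put $\xi:=m_{24}-m_{12}$ and $\eta:=m_{34}-m_{13}$. Computing $\sigma_X^2(x_1,x_4)$ from (4), once through $x_2$ and once through $x_3$, shows that $\xi^2-\eta^2\in\mathcal E_S$. Since
$$h_1m_{12}+h_2m_{24}=h_2m_{13}+h_1m_{34},$$
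all differences of the four $m_{ij}$ are linear combinations of $\xi$ and $\eta$.

Let $\mathcal G$ be generated over $\mathcal F$ by all differences of the eight germs $r_i$ and $m_{ij}$. By (8) and (9), it is algebraic over $\mathcal F(\xi)$. By (6), it contains $\xi'$ and $m_{12}'$. Applying $(\ast)$ twice, we see that $\mathcal G(m_{12})$ is a tower over $\mathcal F$. It contains all four $r_i$.

Next, let $x\sim y$ be points of $S$ with $R_x\in\mathcal F$, and put $m=m(x,y)$. By (5) and (6), the field $\mathcal F(m,R_y)$ is algebraic over $\mathcal F(m)$ and contains $m'$. So it is a tower over $\mathcal F$. Finitely many steps of these two kinds prove the lemma. $\square$

The next lemma is the central step of the proof.

**Lemma 10.** *Let $S\subset I$ be finite, and let $x\in I\setminus S$ have two distinct neighbours $y_1,y_2\in S$. Suppose that $R$ is analytic at $x,y_1,y_2$, and that $R_{y_1}$ and $R_{y_2}$ belong to a tower $\mathcal F$ over $\mathcal E_S$. Then there is $\theta\in\mathbb R$ such that, for $t$ near zero and $i=1,2$,*
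$$\delta(x+t)=\delta(y_i+t)=e(x+t,y_i+t)=\theta .$$

*Proof.* By $(\ast)$, we may assume that $\mathcal F$ contains the primitives $\tilde L_{y_i}$ and $\tilde K_{y_i}$. Put $m_i:=m(x,y_i)$ and $\mu_i:=\mu(x,y_i)$. Write (4) for $X$ and for the Lévy distribution, and subtract. The variances on the two edges cancel, so
$$(m_1-m_2)^2-(\mu_1-\mu_2)^2\in\mathcal F .$$
Here $m_1-m_2$ is an affine function of $\tilde L_x$ over $\mathcal F$, with the non-zero slope $(x-y_1)^{-1}-(x-y_2)^{-1}$. Also $\mu_1-\mu_2\in\mathcal F(L_x)$. Thus $\mathcal G:=\mathcal F(L_x,\tilde L_x)$ is algebraic over $\mathcal F(L_x)$. By Lemma 7, $Q_x$ is transcendental over $\mathcal G$.

The field $\mathcal G$ contains $m_i$ and $\mu_i$, and (5) gives
$$(R_x-m_i)^2-(Q_x-\mu_i)^2=(R_{y_i}-m_i)^2-(Q_{y_i}-\mu_i)^2\in\mathcal G,\qquad i=1,2. \tag{10}$$
Subtracting these two equations, we get $R_x=\kappa Q_x+\theta$, where $\theta\in\mathcal G$ and $\kappa=(\mu_1-\mu_2)/(m_1-m_2)$. Lemma 6(b) shows that $\kappa>0$.

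Substitute this into (10) and compare the coefficients of powers of $Q_x$. The quadratic term gives $\kappa=1$. The linear term gives $\theta=m_i-\mu_i$. Both sides of (10) therefore vanish, and Lemma 6(a) gives $R_{y_i}-m_i=Q_{y_i}-\mu_i$. Thus $\delta_x=\delta_{y_i}=m_i-\mu_i=\theta$. Finally, (6) yields $\theta'=(\delta_{y_i}-\delta_x)/(y_i-x)=0$. $\square$

### A.4. An inequality for commensurable widths

Let $h_1=jg$ and $h_2=kg$, where $j<k$ are coprime positive integers, and put $N:=j+k$. The points
$$x_i(a):=a+g\,(ij\bmod N),\qquad i=0,\dots,N, \tag{11}$$
form a cycle through $a,a+g,\dots,a+(N-1)g$. It has $k$ steps equal to $h_1$ and $j$ steps equal to $-h_2$.

**Lemma 11.** *If all points of the cycle (11) lie in $(0,1)$, then*
$$\prod_{i=1}^N\left|\frac{Q(x_{i-1})-\mu(x_{i-1},x_i)}{Q(x_i)-\mu(x_{i-1},x_i)}\right|>1 .$$

*Proof.* For $0<x<y<1$ put
$$A:=(y-x)(\mu(x,y)-Q(x))=\int_x^y(y-u)Q'(u)\,du,$$
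$$B:=(y-x)(Q(y)-\mu(x,y))=\int_x^y(u-x)Q'(u)\,du,$$
$$\omega(x,y):=\log\frac BA-\frac13\log\frac{Q'(y)}{Q'(x)} .$$
The functions $A/(y-x)^2$ and $B/(y-x)^2$ extend smoothly and positively to the diagonal. Hence $\omega$ extends smoothly to the diagonal.

*Step 1. Short splits.* Let $w_r:=Q^{(r+1)}(p)/Q'(p)$. For $(x,y)=(p-\varepsilon,p+\varepsilon)$, Taylor's formula gives
$$\frac{B-A}{B+A}=\frac{w_1}3\varepsilon+\Big(\frac{w_3}{30}-\frac{w_1w_2}{18}\Big)\varepsilon^3+O(\varepsilon^5),$$
$$\log\frac{Q'(y)}{Q'(x)}=2w_1\varepsilon+\frac{w_3-3w_1w_2+2w_1^3}{3}\varepsilon^3+O(\varepsilon^5).$$
From (3) and $M'=Q+1$ we get
$$w_1=\frac{3Q-1}{M},\qquad w_2=\frac{12Q^2-8Q+2}{M^2},\qquad w_3=\frac{60Q^3-60Q^2+26Q-6}{M^3}.$$
Since $\log(B/A)=2\operatorname{artanh}\frac{B-A}{B+A}$, it follows that, locally uniformly in $p$,
$$\omega(p-\varepsilon,p+\varepsilon)=-\frac{2}{405}\big(9w_3-45w_1w_2+40w_1^3\big)\varepsilon^3+O(\varepsilon^5)=\frac{8(9Q+1)}{405M^3}\,\varepsilon^3+O(\varepsilon^5). \tag{12}$$
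The bracket is Monge's classical differential expression for conics, applied to $L$. Its constant sign means that the graph of $L$ has strictly monotone affine curvature. The next step is in the spirit of the Tait–Kneser theorem for conics, see [6].

*Step 2. All splits.* Direct differentiation gives $\partial_x\partial_y\log A=Q'(x)B/A^2$ and $\partial_x\partial_y\log B=Q'(y)A/B^2$. Therefore
$$\nu:=-\partial_x\partial_y\omega=\frac{Q'(y)A}{B^2}\big(\exp(3\omega)-1\big). \tag{13}$$
By (12), $\omega$ and its first derivatives vanish on the diagonal. Thus
$$\omega(x,y)=\iint_{x<u<v<y}\nu(u,v)\,du\,dv. \tag{14}$$

Suppose that $\omega\le0$ on some split. By (12) and compactness, among the splits contained in it there is a shortest one with $\omega\le0$. For that split the integrand in (14) is positive by (13), which is a contradiction. Hence $\omega>0$ and $\nu>0$ for all $x<y$.

*Step 3. The cycle.* The terms involving $Q'$ telescope along the cycle, so the logarithm of the product in the lemma equals
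$$\sum_{r=0}^{j-1}\omega(a+rg,\,a+rg+h_2)-\sum_{r=0}^{k-1}\omega(a+rg,\,a+rg+h_1). \tag{15}$$
Take $u<v$ in $(a,a+(N-1)g)$. Let $[a+ig,a+(i+d)g]$ be the smallest interval with endpoints in $a+g\mathbb Z$ that contains both, so that $d\ge1$. The numbers of splits containing $[u,v]$ in the first and second sums are the positive parts of
$$\min\{i+1,\ N-i-d,\ k-d+1,\ j\}\qquad\text{and}\qquad\min\{i+1,\ N-i-d,\ j-d+1,\ k\},$$
respectively. The first number is at least the second, because $j-d+1\le\min\{k-d+1,j\}$. For $i=0$ and $d=k$ the numbers are $1$ and $0$. By (14) and $\nu>0$, the expression (15) is positive. $\square$

### A.5. Proof of Theorem 1, part 1

**Irrational ratio.** Take any interval $[\alpha,\alpha+h_1+h_2]\subset I$. Every point of $I$ is joined to a point of $[\alpha,\alpha+h_1+h_2)$ by steps of length $h_1$. Rotation by $h_1$ modulo $h_1+h_2$ sends each point of this interval to a neighbour, and its orbits are dense. As $\alpha$ is arbitrary, every connected component of the graph is dense in $I$. By Lemma 8, $R$ is analytic on a non-empty open set, and hence on all of $I$.

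A component contains infinitely many quadrangles, and each vertex has at most four neighbours. So some two quadrangles in it are at graph distance at least two. Join them by a shortest path and let $x$ be an inner vertex of this path. Let $S$ consist of the two quadrangles and the path, with $x$ removed. By Lemmas 9 and 10, $\delta$ is constant near $x$. Being analytic, it is constant on $I$.

**Rational ratio.** We use the notation of A.4. The case $N=3$ is covered by Proposition 2, so let $N\ge4$. By Lemma 8, there is a quadrangle $\{a_0,a_0+h_1,a_0+h_2,a_0+Ng\}$ such that $R$ is analytic at its points and at all points $x_i=x_i(a_0)$ of the cycle (11). The cycle meets the quadrangle exactly in $x_0=x_N$, $x_1$ and $x_{N-1}$.

For $2\le i\le N-2$, apply Lemmas 9 and 10 with
$$x=x_i,\qquad S=\{a_0,a_0+g,\dots,a_0+Ng\}\setminus\{x_i\},\qquad \{y_1,y_2\}=\{x_{i-1},x_{i+1}\}.$$
The constants obtained for consecutive $i$ agree. After shifting $X$, we may assume that they are zero. Now $R_{x_1}=Q_{x_1}$ and $R_{x_{N-1}}=Q_{x_{N-1}}$. So Lemma 10 also applies with $x=x_0$, $S=\{x_1,x_{N-1}\}$ and $\mathcal F=\mathcal E_S$.

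Let $J:=\{a:\ a\in I,\ a+(N-1)g\in I\}$. For $a\in J$ put $\delta_i(a):=\delta(x_i(a))$ and $e_i(a):=e(x_{i-1}(a),x_i(a))$. Let $J_0$ be the set of $a\in J$ at which all $\delta_i$ and all $e_i$ vanish. It is closed in $J$, and we have just shown that it contains $a_0$.

To see that $J_0$ is open, write (7) as
$$\delta_i=\rho_i\delta_{i-1}+(1-\rho_i)e_i,\qquad \delta_N=\delta_0,$$
where the functions $\rho_i:=\rho(x_{i-1},x_i)$ are continuous in $a$. At a point of $J_0$, Lemma 11 gives $\rho_1\cdots\rho_N\ne1$. Near that point we can therefore solve for the $\delta_i$, and we get $\max_i|\delta_i|\le C\max_i|e_i|$. By (6), also $\max_i|e_i'|\le C'\max_i|e_i|$. Gronwall's inequality shows that all $e_i$, and hence all $\delta_i$, vanish nearby.

Thus $J_0=J$. The interval $J$ has length $\ell-(N-1)g>g$, so its translates by $0,g,\dots,(N-1)g$ cover $I$. Hence $\delta=0$ on $I$. $\square$

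### A.6. Proof of Theorem 1, part 2

*Step 1. A finite component.* Write $I=(\alpha,\alpha+\ell)$ and regard it as an arc of the circle $\mathbb R/(h_1+h_2)\mathbb Z$. Two points of $I$ are neighbours exactly when they differ by $\pm h_1$ on this circle.

Choose a point outside the closed arc whose orbit under rotation by $h_1$ avoids the endpoints of $I$. The orbit meets $I$, because $h_1<\ell$. It is periodic or dense, so it leaves $I$ in both time directions. Hence there are consecutive orbit points $x_0,\dots,x_n\in I$, with $n\ge0$, whose predecessor and successor lie outside the closed arc.

For small $\varepsilon>0$, the intervals $[x_j-\varepsilon,x_j+\varepsilon]\subset I$ are disjoint, and for $|t|\le\varepsilon$ the path $x_0+t,\dots,x_n+t$ is a whole component of the graph. Let $U$ be the union of these intervals. Put $q_j(t):=Q(x_j+t)$ and $d_j:=x_j-x_{j-1}$. Let $\mu_j(t)$ and $D_j(t)$ be the values of $\mu$ and $D$ at $(x_{j-1}+t,x_j+t)$.

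*Step 2. Reduction to finitely many equations.* For a small $\psi\in C_c^\infty(-\varepsilon,\varepsilon)$, put $r_0:=q_0+\psi$. For $j=1,\dots,n$, define $r_j$ and $m_j$ successively by
$$r_j=m_j+\operatorname{sgn}(d_j)\sqrt{(r_{j-1}-m_j)^2+D_j},\qquad d_jm_j'=r_j-r_{j-1},\qquad m_j(-\varepsilon)=\mu_j(-\varepsilon). \tag{16}$$
For $\psi=0$ the solution is $r_j=q_j$, $m_j=\mu_j$, and the radicands are positive. So, for $\psi$ near zero in any finite-dimensional space, the solution exists on $[-\varepsilon,\varepsilon]$ and is smooth in $(t,\psi)$. Put
$$u_j(t):=\int_{-\varepsilon}^t(r_j-q_j),\qquad k_j(t):=\int_{-\varepsilon}^t(r_j^2-q_j^2).$$
Differentiating and using (16), one checks that
$$u_j-u_{j-1}=d_j(m_j-\mu_j),\qquad k_j-k_{j-1}=d_j(m_j^2-\mu_j^2). \tag{17}$$

Let $\Psi(\psi):=(k_0,u_0,\dots,u_n)(\varepsilon)\in\mathbb R^{n+2}$, and suppose that $\Psi(\psi)=0$ for a small $\psi\ne0$. By (17), all $k_j(\varepsilon)$ vanish and $m_j(\varepsilon)=\mu_j(\varepsilon)$. By uniqueness in (16), $r_j=q_j$ near both endpoints.

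Define $R(x_j+t):=r_j(t)$ on $U$, and $R:=Q$ elsewhere. Then $R$ is smooth and $R'>0$, so $R$ is the quantile function of a distribution with a smooth density. It is not of the form $\theta+cQ$ on $I$, since it equals $Q$ on a subinterval but not on all of $I$.

A split in $\mathcal W$ has either both endpoints outside $U$ or both in $U$. In the first case the integrals of $R$ and $R^2$ over it equal those of $Q$ and $Q^2$. In the second case (17) shows that its variance is unchanged. Thus $c_X\equiv1$ on $\mathcal W$.

It now suffices to show that the linearisation of $\Psi$ at zero maps $C_c^\infty(-\varepsilon,\varepsilon)$ onto $\mathbb R^{n+2}$. Indeed, we can then restrict $\Psi$ to an $(n+3)$-dimensional space on which the linearisation is onto. The implicit function theorem gives a curve of zeros through the origin.

*Step 3. The linearised system.* From now on $u_j$ and $k_j$ denote first variations at $\psi=0$. They satisfy $k_j'=2q_ju_j'$ and $k_j-k_{j-1}=2\mu_j(u_j-u_{j-1})$. With $v_j:=q_ju_j-k_j/2$, we get
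$$u_0'=\psi,\qquad v_j'=q_j'u_j\quad(0\le j\le n), \tag{18}$$
$$v_j-v_{j-1}=(q_j-\mu_j)u_j-(q_{j-1}-\mu_j)u_{j-1}\quad(1\le j\le n). \tag{19}$$
Since $q_j\ne\mu_j$, both $(k_0,u_0,\dots,u_n)$ and $\zeta:=(u_0,v_0,\dots,v_n)^T$ are linear coordinates on the solution space of (19). So (18) is a system
$$\zeta'=\mathbf A\zeta+(\psi,0,\dots,0)^T,\qquad \zeta(-\varepsilon)=0.$$
The entries of $\mathbf A$ are analytic on $[-\varepsilon,\varepsilon]$ and belong to $\mathcal E:=\mathcal E_{\{x_0,\dots,x_n\}}$. We use the usual duality argument of linear control theory, cf. [13].

Suppose that $\psi\mapsto\zeta(\varepsilon)$ is not onto. Then there is a non-zero row solution of $\lambda'=-\lambda\mathbf A$ with $\lambda(\varepsilon)\zeta(\varepsilon)=0$ for every $\psi$. This number is the integral of $\psi$ against the first coordinate of $\lambda$. Hence $\lambda=(0,\tau_0,\dots,\tau_n)$. The equation for $\lambda$ says that, at each $t$,
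$$\sum_j\big(\tau_j'v_j+\tau_jq_j'u_j\big)=0\quad\text{for all real }u_j,v_j\text{ satisfying (19).} \tag{20}$$

Among all non-zero solutions of this form, choose one with $\tau_j\equiv0$ outside a range $i\le j\le l$, where $l-i$ is as small as possible. Any solution of (19) on this range extends to all indices. If $i=l$, the choice $(u_i,v_i)=(1,0)$ in (20) gives $\tau_i\equiv0$, which is impossible. So $i<l$.

Now take $(u_l,v_l)=(1,q_l-\mu_l)$, with all other pairs in the range equal to zero. Then do the same with $(u_i,v_i)=(1,q_i-\mu_{i+1})$. This gives
$$\tau_l'(q_l-\mu_l)+\tau_lq_l'=0,\qquad \tau_i'(q_i-\mu_{i+1})+\tau_iq_i'=0. \tag{21}$$
The first equation determines $\tau_l$ up to a constant factor. By minimality, the solutions supported in the chosen range form a one-dimensional real space.

*Step 4. The ratio $\tau_l/\tau_i$ belongs to $\mathcal E$.* Consider the coordinate vectors corresponding to $u_0$ and to $v_j$, $j\notin[i,l]$. Let $\mathcal V$ be the smallest $\mathcal E$-subspace of $\mathcal E^{n+2}$ that contains them and is closed under $b\mapsto b'-\mathbf Ab$. Since $(\lambda b)'=\lambda(b'-\mathbf Ab)$, our solution $\lambda$ annihilates $\mathcal V$.

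Conversely, let $b_1,\dots,b_d$ be a basis of $\mathcal V$. For any solution of $\tilde\lambda'=-\tilde\lambda\mathbf A$, the functions $\tilde\lambda b_1,\dots,\tilde\lambda b_d$ satisfy a homogeneous linear system with coefficients in $\mathcal E$. Choose a point near zero that is not a pole of these coefficients or of the basis vectors. If the $d$ functions vanish there, they vanish identically. In that case $\tilde\lambda$ has zero first coordinate and is supported in the chosen range.

It follows that $n+2-d\le1$. Hence $\lambda$ is proportional, over $\mathcal M$, to a vector with entries in $\mathcal E$. In particular, $G:=\tau_l/\tau_i$ is a non-zero element of $\mathcal E$.

*Step 5. A contradiction.* Put $\Pi:=q_i-\mu_{i+1}$. By (21),
$$\frac{G'}G=\frac{q_i'}{\Pi}-\frac{q_l'}{q_l-\mu_l}. \tag{22}$$
By Lemma 7, $\mathcal E$ is the field of rational functions in the independent variables $t$, $q_j$ and $L_{x_j}$. In these variables, $\Pi$ and $q_l-\mu_l$ are non-proportional linear forms.

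Let $\mathcal O$ be the ring of rational functions whose denominators are not divisible by $\Pi$. By (3), it is closed under differentiation. Write $G=\Pi^sG_0$, where $s\in\mathbb Z$ and $G_0$ is a unit of $\mathcal O$. Then (22) shows that
$$s\Pi'-q_i'=(s-1)q_i'-s\,\frac{q_{i+1}-q_i}{d_{i+1}}$$
vanishes on the hyperplane $\Pi=0$. The variable $q_{i+1}$ occurs neither in $\Pi$ nor in $q_i'=2q_i^2/(L_{x_i}+x_i+t)$. Therefore $s=0$, and so $q_i'$ vanishes on the hyperplane, which is false. The linearisation is onto, and the proof is complete. $\square$

### A.7. Proof of Proposition 4

For $Q=z=\Phi^{-1}$, the identities (3) are replaced by
$$z''=z(z')^2,\qquad L=-\phi(z)=-1/z',\qquad Q'=-1/L,\qquad K=p+QL .$$
So $\mathcal E_S$ is again a differential field containing the $K_y$, and Steps 1 and 3 of Lemma 7 are unchanged. In Step 2, a non-zero polynomial in $Q(p)$ would be $O(p|Q(p)|^d)$ for some $d$ as $p\downarrow0$. This is impossible, since $|Q(p)|\to\infty$ and $p|Q(p)|^d\to0$. Hence Lemmas 6–10 hold.

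Lemma 11 was used only to show that $\rho_1\cdots\rho_N\ne1$. If $h_1/h_2$ is rational and is not a ratio of two odd integers, then $N$ is odd, and this product is negative by (7).

Finally, in Step 5 of A.6, the derivatives $q_j'=-1/L_{x_j}$ belong to $\mathcal O$, and $q_i'$ neither involves $q_{i+1}$ nor vanishes on $\Pi=0$. The rest of the proof is unchanged. $\square$
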